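\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{stmaryrd}
\usepackage{fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\nats}{\mathbb{N}}
\newcommand{\prv}{\mathsf{Y}}
\newcommand{\nxt}{\mathsf{X}}
\newcommand{\since}{\mathbin{\mathsf{S}}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\trigger}{\mathbin{\mathsf{T}}}
\newcommand{\release}{\mathbin{\mathsf{R}}}
\newcommand{\op}{\mathbin{\mathsf{O}}}
\newcommand{\sats}[1]{\llbracket#1\rrbracket}
\newcommand{\join}{\mathbin{\bowtie}}
\newcommand{\antijoin}{\mathbin{\triangleright}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cons}{\mathbin{\#}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\fv}{fv}
\DeclareMathOperator{\dfv}{dfv}
\DeclareMathOperator{\ssfv}{ssfv}
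\DeclareMathOperator{\cyl}{cyl}
\DeclareMathOperator{\tl}{tl}
\DeclareMathOperator{\ivl}{ivl}

\begin{document}

\title{Correctness of relaxed safety for metric first-order temporal logic\\ via cylinders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Huerta y Munive's theorem that his extension of the
Verimon monitor is correct on his safe fragment of metric first-order temporal
logic. Each output is exactly the table of satisfying values of the formula's
dynamic free variables, and it is finite if every time-point has finitely many
events. We read a table as the set of valuations that extend one of its rows.
Two identities between tables then account for the stored states of
\emph{since}, \emph{until}, \emph{trigger} and \emph{release} together. The
proof, which is not machine-checked, also shows that one of the fragment's side
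conditions on until is unnecessary.
\end{abstract}

\section{Introduction}

A runtime monitor reads the log of a running system and reports where a
specification holds. For a specification in metric first-order temporal logic
(MFOTL), the report for a time-point is a table of values for the free
variables~\cite{BKMZ15}. The Verimon monitor~\cite{SBKT19,ST19} computes these
tables with relational algebra. It therefore accepts only a fragment of
\emph{safe} formulas, whose tables stay finite.

Huerta y Munive~\cite{HyM22} enlarged this fragment and added the operators
trigger and release to the monitor. In his setting the columns of a table can
change over time. For example, ``$p(x)$ held throughout the window'' is true of
every $x$ when the window contains no time-point, and it is then represented by a
table without columns. The columns at time-point $i$ are the formula's
\emph{dynamic free variables} at $i$. His main theorem, verified in
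Isabelle/HOL, says that for a safe formula the monitor outputs exactly the
satisfying tuples over these columns. The proof maintains an invariant of the
whole monitor state, which gives every stored table a set of columns and a
logical meaning. Since, until, trigger and release each have their own part of the
invariant and their own preservation proof. The last two proofs split on whether
the operator's interval contains $0$. The one for release splits further on the
position of the current time relative to the interval and on whether the state is
empty.

Our contribution is a simpler proof of this theorem, for the same fragment
(\S\ref{sec-safe}), the same incremental algorithm (\S\ref{sec-impl}) and the
same output columns. It rests on two observations. First, any table, even one
whose rows have different columns, denotes a set of valuations, its
\emph{cylinder} (\S\ref{sec-mfotl}). Union and join of tables become union and
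intersection of cylinders with no condition on columns, and antijoin becomes
difference under a single inclusion. Second, the four binary temporal operators
only store partial sums and products of their input tables. One lemma, which
does not refer to satisfaction, gives their outputs in closed form
(\S\ref{sec-correct}). Taking cylinders turns this form into the semantics of the
operator. The theorem follows by induction on the formula, with no logical
invariant on the monitor's state.

The argument never uses the extra condition that~\cite{HyM22} imposes on a negated
left operand of until, so that condition can be dropped without changing the
algorithm. We illustrate this in \S\ref{sec-example}. Appendix~\ref{sec-appendix}
reproves the accompanying result of~\cite{HyM22} that the fragment strictly
contains the earlier one. All proofs are given in full and use no result of the
cited papers.

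\paragraph{Related work.}
The closest work is~\cite{HyM22}, and we know of no other proof of its theorem.
The definitions and the algorithm below come from that paper and from the versions
of Verimon on which it builds~\cite{BDHKRST20,SBKT19,ST19}. That paper already
motivates the algorithm by equations between sets of valuations, and it notes that
the state for trigger resembles the state for since. We turn this motivation into
the proof. It credits Raszyk with the idea of defining safety through families of
column sets. Hauser~\cite{Hauser21} treated trigger and release earlier, under a
stricter notion of safety, and Raszyk~\cite{Raszyk22} handles unsafe formulas by
translating them.

The tools we use are known. The reading of relations as cylinders is due to
Imieli\'nski and Lipski~\cite{IL84}, and joins and unions of tables with mixed
columns are familiar from the semantics of SPARQL~\cite{PAG09}. Other
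first-order monitors represent sets or functions of valuations directly, by
binary decision diagrams~\cite{HPU17} or decision trees~\cite{LHT24}. Sums and
products over a semiring have been used to treat quantitative temporal monitors
uniformly~\cite{JBGN18,MCW21}. Describing processes connected by queues through
their input and output sequences goes back to Kahn~\cite{Kahn74}.

\section{Metric First-Order Temporal Logic and Tables}\label{sec-mfotl}

Fix a non-empty set $D$ of values. Variables are natural numbers, used as
De~Bruijn indices, and a term $t$ is a variable or a constant from $D$. The
formulas are
\[
\alpha ::= p\dagger\mathit{ts}\mid t=t\mid\neg\alpha\mid\alpha\land\alpha\mid
\alpha\lor\alpha\mid\exists\,\alpha\mid\prv_I\,\alpha\mid\nxt_I\,\alpha\mid
\alpha\op_I\alpha,\qquad \mathsf{O}\in\{\mathsf{S},\mathsf{U},\mathsf{T},\mathsf{R}\},
\]
where $p$ is a predicate name, $\mathit{ts}$ is a list of terms and $I$ is a
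non-empty interval of $\nats$. We write $d>I$ if $d$ exceeds every element of $I$.

Fix also a trace. It has, for each time-point $i\in\nats$, a set $\Gamma_i$ of
events $(p,\mathit{ds})$ and a time-stamp $\tau_i\in\nats$. The time-stamps are
non-decreasing and unbounded. A valuation is a function $v:\nats\to D$, and
$\sats{\alpha}_i$ is the set of valuations that satisfy $\alpha$ at $i$. We have
$v\in\sats{p\dagger\mathit{ts}}_i$ iff $(p,v(\mathit{ts}))\in\Gamma_i$, and equality
and the Boolean connectives have their usual meaning. Further,
$v\in\sats{\exists\,\alpha}_i$ iff $a\cons v\in\sats{\alpha}_i$ for some $a\in D$,
where $a\cons v$ maps $0$ to $a$ and $x+1$ to $v(x)$. The set
$\sats{\prv_I\,\alpha}_i$ is $\sats{\alpha}_{i-1}$ if $i>0$ and
$\tau_i-\tau_{i-1}\in I$, and $\sats{\nxt_I\,\alpha}_i$ is $\sats{\alpha}_{i+1}$ if
$\tau_{i+1}-\tau_i\in I$. Otherwise these two sets are empty. For the binary
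temporal operators, put
\begin{align*}
W_i&=\{j\le i\mid\tau_i-\tau_j\in I\}, & \ivl(i,j)&=(j,i] &&\text{for $\mathsf{S}$ and $\mathsf{T}$,}\\
W_i&=\{j\ge i\mid\tau_j-\tau_i\in I\}, & \ivl(i,j)&=[i,j) &&\text{for $\mathsf{U}$ and $\mathsf{R}$.}
\end{align*}
Their semantics is
\begin{align}
\sats{\alpha\op_I\beta}_i&=\bigcup_{j\in W_i}\Big(\sats{\beta}_j\cap\bigcap_{k\in\ivl(i,j)}\sats{\alpha}_k\Big)
&&\text{for $\mathsf{S}$ and $\mathsf{U}$,}\label{eq-su}\\
\sats{\alpha\op_I\beta}_i&=\bigcap_{j\in W_i}\Big(\sats{\beta}_j\cup\bigcup_{k\in\ivl(i,j)}\sats{\alpha}_k\Big)
&&\text{for $\mathsf{T}$ and $\mathsf{R}$.}\label{eq-tr}
\end{align}
We write $\fv\alpha$ for the set of free variables. Thus
$\fv(\exists\,\alpha)=\tl(\fv\alpha)$, where $\tl Z=\{x\mid x+1\in Z\}$.

\paragraph{Tables.}
A \emph{tuple} is a function from a finite set of variables to $D$, and a
\emph{table} is any set of tuples.\footnote{Verimon stores a tuple as a list of $n$
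optional values, where $n$ exceeds every free variable of the formula. These
lists correspond bijectively to tuples with domain contained in $[0,n)$, so we
omit $n$.} It is a \emph{$Z$-table} if all its tuples have domain $Z$, and it is
\emph{within $Z$} if all their domains are contained in $Z$. The empty table is a
$Z$-table for every $Z$. The only other $\emptyset$-table is the \emph{unit table}
$\one$, which consists of the empty tuple. Join and antijoin are
\[
R\join S=\{r\cup s\mid r\in R\text{ and }s\in S\text{ agree on their common variables}\},
\qquad R\antijoin S=R\setminus(R\join S).
\]
The join of a $Z$-table and a $Z'$-table is a $(Z\cup Z')$-table, and the join of two
$Z$-tables is their intersection. The table $\tl R$ consists of the tuples
$x\mapsto r(x+1)$ for $r\in R$. The \emph{cylinder} of $R$ is
\[
\cyl R=\{v\mid v\text{ extends some }r\in R\}.
\]
In particular, $\cyl\emptyset$ is empty and $\cyl\one$ contains every valuation.

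\begin{lemma}\label{lem-cyl}
Let $R$ and $S$ be tables.
\begin{itemize}
\item[(a)] $\cyl(R\cup S)=\cyl R\cup\cyl S$ and $\cyl(R\join S)=\cyl R\cap\cyl S$.
Also, $v\in\cyl(\tl R)$ iff $a\cons v\in\cyl R$ for some $a$.
\item[(b)] If $R$ is a $Z$-table, then $v\in\cyl R$ iff $v|_Z\in R$. Hence $Z$-tables
with equal cylinders are equal.
\item[(c)] If $R$ is a $Z$-table and $S$ is within $Z$, then $R\join S$ and
$R\antijoin S$ are $Z$-tables, and $\cyl(R\antijoin S)=\cyl R\setminus\cyl S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The claim for unions is immediate. A valuation extends both $r$ and $s$ iff they
agree and it extends $r\cup s$. A valuation $v$ extends $x\mapsto r(x+1)$ iff some
$a\cons v$ extends $r$.
(b) The only tuple with domain $Z$ that $v$ extends is $v|_Z$, and every tuple extends
to a valuation.
(c) Here $r\cup s=r$ whenever $r$ and $s$ agree, so $R\join S\subseteq R$. By (b),
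$\cyl$ preserves differences of $Z$-tables. Now apply (a).
\end{proof}

The intended outputs in~\cite{HyM22} are the tables $\sats{\alpha}_i^Z$. They consist
of the tuples with domain $Z$ that satisfy $\alpha$ at $i$ when all other variables
receive a fixed default value. By Lemma~\ref{lem-cyl}(b), a $Z$-table with cylinder
$\sats{\alpha}_i$ equals $\sats{\alpha}_i^Z$.

\section{Relaxed Safety}\label{sec-safe}

\paragraph{Safe sets of free variables.}
The family $\ssfv\varphi$ is given by the first applicable rule of
Table~\ref{tab-safe}, and it is empty if no rule applies. The formula $\varphi$ is
\emph{safe} if $\ssfv\varphi\neq\emptyset$.

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|p{3.3cm}|p{7.8cm}|l}
 & $\varphi$ & condition & $\ssfv\varphi$\\\hline
R1 & $p\dagger\mathit{ts}$ & none & $\{\fv\varphi\}$\\
   & $t_1=t_2$ & $t_1$ or $t_2$ is a constant & $\{\fv\varphi\}$\\
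   & $\neg(t_1=t_2)$ & $t_1$ and $t_2$ are identical or both constants & $\{\fv\varphi\}$\\
R2 & $\neg\alpha$ & $\cA=\{\emptyset\}$ & $\{\emptyset\}$\\
R3 & $\alpha\land\beta$ & $\alpha$, $\beta$ safe & $\cA\uplus\cB$\\
R4 & $\alpha\land\beta$ & $\alpha$ safe; either $\beta$ is $x=y$ and
     $x\in Z\Leftrightarrow y\notin Z$ for all $Z\in\cA$, or $\beta$ is an equality or
     negated equality and $\fv\beta\subseteq Z$ for all $Z\in\cA$ & $\cA\uplus\{\fv\beta\}$\\
R5 & $\alpha\land\neg\beta'$ & $\alpha$, $\beta'$ safe; $Z'\subseteq Z$ for all
     $Z\in\cA$, $Z'\in\ssfv\beta'$ & $\cA\uplus\ssfv\beta'$\\
R6 & $\alpha\lor\beta$ & $\alpha$, $\beta$ safe; $\fv\alpha=\emptyset$, or
     $\fv\beta=\emptyset$, or both $\fv\alpha=\fv\beta$ and
     $\cA\cup\cB\subseteq\{\emptyset,\fv\beta\}$ & $\cA\cup\cB$\\
R7 & $\exists\,\alpha$ & $\alpha$ safe & $\{\tl Z\mid Z\in\cA\}$\\
R8 & $\prv_I\,\alpha$, $\nxt_I\,\alpha$ & $\alpha$ safe & $\cA$\\
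R9 & $\alpha\op_I\beta$, where\newline $\mathsf{O}\in\{\mathsf{S},\mathsf{U}\}$ or $0\in I$ &
     $\cB=\{\fv\beta\}$; $\fv\alpha\subseteq\fv\beta$; $\alpha$ is safe, or else
     $\alpha=\neg\alpha'$ with $\alpha'$ safe and $(*)$ & $\{\fv\beta\}$\\
R10 & $\alpha\op_I\beta$, where\newline $\mathsf{O}\in\{\mathsf{T},\mathsf{R}\}$, $0\notin I$ &
     $\fv\alpha=\fv\beta$; $\cA=\cB=\{\fv\beta\}$ & $\{\emptyset,\fv\beta\}$
\end{tabular}
\caption{Safety rules, with $\cA=\ssfv\alpha$, $\cB=\ssfv\beta$ and
$\cA\uplus\cB=\{Z\cup Z'\mid Z\in\cA,\,Z'\in\cB\}$. Condition $(*)$ requires
$\ssfv\alpha'=\{\fv\alpha'\}$ when $\mathsf{O}=\mathsf{U}$.}\label{tab-safe}
\end{table}

This is the function defined in~\cite[Appendix~A]{HyM22}, written more uniformly.
In R5 and the second alternative of R4, the side condition makes our value equal to
the value $\cA$ given there. Conjuncts that assign a constant to a variable fall
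under R3. In the last alternative of R6, the value given there is $\cA\uplus\cB$,
with $\emptyset$ added if $\emptyset\in\cA\cup\cB$. For non-empty subfamilies of
$\{\emptyset,\fv\beta\}$ this is $\cA\cup\cB$.

\paragraph{Dynamic free variables.}
For predicates and equalities, $\dfv_i\varphi=\fv\varphi$. Next,
\begin{gather*}
\dfv_i(\neg\alpha)=\dfv_i\alpha,\qquad
\dfv_i(\alpha\land\beta)=\dfv_i\alpha\cup\dfv_i\beta,\qquad
\dfv_i(\exists\,\alpha)=\tl(\dfv_i\alpha),\\
\dfv_i(\nxt_I\,\alpha)=\dfv_{i+1}\alpha,\qquad
\dfv_{i+1}(\prv_I\,\alpha)=\dfv_i\alpha,\qquad
\dfv_0(\prv_I\,\alpha)=\fv\alpha.
\end{gather*}
The set $\dfv_i(\alpha\lor\beta)$ is empty if some $\gamma\in\{\alpha,\beta\}$ has
$\dfv_i\gamma=\emptyset$ and $\sats{\gamma}_i\neq\emptyset$. Otherwise it is
$\dfv_i\alpha\cup\dfv_i\beta$. Finally, for $\varphi=\alpha\op_I\beta$,
\begin{equation}\label{eq-dfv}
\dfv_i\varphi=\begin{cases}
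\emptyset&\text{if $\mathsf{O}\in\{\mathsf{T},\mathsf{R}\}$ and $W_i=\emptyset$,}\\
\fv\varphi&\text{if $\sats{\varphi}_i=\emptyset$,}\\
\bigcup_{j\in J}\dfv_j\beta\cup\bigcup_{k\in K}\dfv_k\alpha&\text{otherwise.}
\end{cases}
\end{equation}
For $\mathsf{S}$ and $\mathsf{U}$, the set $J$ consists of those $j\in W_i$ whose term
in~\eqref{eq-su} is non-empty, and $K=\bigcup_{j\in J}\ivl(i,j)$. For $\mathsf{T}$ and
$\mathsf{R}$, $J=\{j\in W_i\mid\sats{\beta}_j\neq\emptyset\}$ and
$K=\{k\in\bigcup_{j\in W_i}\ivl(i,j)\mid\sats{\alpha}_k\neq\emptyset\}$.

We need the following facts, of which (i) and (ii) are also stated in~\cite{HyM22}.

\begin{lemma}\label{lem-safe}
Let $\varphi$ be safe and $i\in\nats$. Then
\textup{(i)} $\fv\varphi$ is the greatest member of $\ssfv\varphi$ under inclusion;
\textup{(ii)} $\dfv_i\varphi\in\ssfv\varphi$; and
\textup{(iii)} if $\varphi=\alpha\op_I\beta$, then $\dfv_i\varphi=\fv\beta$ except in the
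first case of~\eqref{eq-dfv}.
\end{lemma}

\begin{proof}
We use induction on $\varphi$. Rule R1 is immediate. Rules R2, R7 and R8 follow
directly from the hypothesis for $\alpha$, since $\tl$ is monotone and (i) covers
$\prv_I$ at time-point $0$.

In R3--R5 the value is $\cA\uplus\cC$, where $\cC$ contains $\dfv_i$ of the right
conjunct and has its $\fv$ as greatest member. Both $\fv$ and $\dfv_i$ turn
conjunction into union, which gives (i) and (ii).

In R6, the side condition and (i) for the disjuncts show that
\begin{equation}\label{eq-or}
\text{for all $Z\in\cA$ and $Z'\in\cB$:}\quad Z=Z'\ \text{ or }\ Z=\emptyset\ \text{ or }\ Z'=\emptyset.
\end{equation}
So $\cA\cup\cB$ contains every such $Z\cup Z'$, in particular
$\fv\alpha\cup\fv\beta$ and $\dfv_i\alpha\cup\dfv_i\beta$. If $\dfv_i\varphi$ is not
the latter set, it is empty and equals $\dfv_i\alpha$ or $\dfv_i\beta$.

In R9 and R10, put $V=\fv\beta=\fv\varphi$. Claim (i) is clear. Claim (ii) follows
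from (iii), because $0\in I$ implies $i\in W_i$. By induction, $\dfv_k\beta=V$ and
$\dfv_k\alpha\subseteq V$ for all $k$, with equality under R10. So for (iii) it
suffices that in the last case of~\eqref{eq-dfv} we have $J\neq\emptyset$ under R9
and $J\cup K\neq\emptyset$ under R10. In that case $\sats{\varphi}_i\neq\emptyset$. For
$\mathsf{S}$ and $\mathsf{U}$ this says that $J\neq\emptyset$. For $\mathsf{T}$ and
$\mathsf{R}$ it implies that every term of~\eqref{eq-tr} is non-empty. There is at
least one term, so $J\cup K\neq\emptyset$. If $0\in I$, the term for $j=i$ is
$\sats{\beta}_i$, so $i\in J$.
\end{proof}

\section{Implementation of the Operators}\label{sec-impl}

We now state the algorithm of~\cite{HyM22} in mathematical notation, including the
parts it inherits from Verimon. The monitor for a safe formula is a tree of nodes.
The children of the node for $\varphi$ monitor the subformulas whose safety its rule
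requires. Initially nothing is stored. Each \emph{step} reads the next pair
$(\Gamma_i,\tau_i)$. In a step, a node first lets its children take the step, appends
their new outputs and the time-stamp to separate first-in first-out queues, and then
emits zero or more tables. Thus a node consumes each child's outputs in order,
however they are spread over the steps. We write $A_k$, $A'_k$, $B_k$, $B'_k$ for the
$k$th output of the child for $\alpha$, $\alpha'$, $\beta$, $\beta'$, counting from $0$.

\paragraph{First-order connectives, previous and next.}
Under R1--R8 the $i$th output is as follows. It is emitted as soon as time-point $i$
has been read and the tables that it mentions have arrived.
\begin{center}
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{l|p{13.3cm}}
R1 & The tuples with domain $\fv\varphi$ that satisfy $\varphi$ at $i$. For a predicate they
are found by matching against $\Gamma_i$. Otherwise they form a fixed table with at most one tuple.\\
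R2 & $\one\antijoin A_i$.\\
R3 & $A_i\join B_i$.\\
R4 & In the first alternative, $A_i$ with its column for $x$ or $y$ copied to the other
variable. In the second, the tuples of $A_i$ that satisfy $\beta$.\\
R5 & $A_i\antijoin B'_i$.\\
R6 & $\one$ if $A_i=\one$ or $B_i=\one$, and $A_i\cup B_i$ otherwise.\\
R7 & $\tl A_i$.\\
R8 & For $\nxt_I$: $A_{i+1}$, replaced by $\emptyset$ if $\tau_{i+1}-\tau_i\notin I$.\newline
For $\prv_I$: $\emptyset$ if $i=0$, and otherwise $A_{i-1}$, replaced by $\emptyset$ if
$\tau_i-\tau_{i-1}\notin I$.
\end{tabular}
\end{center}

A node for $\alpha\op_I\beta$ works in \emph{rounds}. Round $k$ runs as soon as the
$k$th outputs of both children have arrived. It uses $\tau_k$, $B_k$ and a table
$C_k$. The table $C_k$, three operations, and the neutral element $e$ of $\oplus$ are
chosen as follows.
\begin{equation}\label{eq-ops}
\begin{array}{l|cccc|l}
 &\oplus&e&\otimes&\odot&C_k\\\hline
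\mathsf{S},\mathsf{U}\text{ with left child }\alpha&\cup&\emptyset&\join&\join&A_k\\
\mathsf{S},\mathsf{U}\text{ with left child }\alpha'&\cup&\emptyset&\antijoin&\cup&A'_k\\
\mathsf{T},\mathsf{R}&\join&\one&\cup&\cup&
A_k\text{ if }0\notin I;\ \ B_k\join A_k\text{ or }B_k\antijoin A'_k\text{ if }0\in I
\end{array}
\end{equation}
In the last entry the choice depends on whether the left child is $\alpha$ or $\alpha'$.

\paragraph{Since and trigger.}
The node stores a list of pairs $(t,T)$. Round $k$ has three parts.
\begin{enumerate}
\item Delete the pairs with $\tau_k-t>I$. In the others, replace $T$ by $T\otimes C_k$.
\item If the newest pair has the form $(\tau_k,T)$, replace $T$ by $T\oplus B_k$.
Otherwise add the pair $(\tau_k,B_k)$.
\item Emit the $\oplus$-sum of the stored tables with $\tau_k-t\in I$. The empty sum is $e$.
\end{enumerate}
With the first two rows of~\eqref{eq-ops} this is \textit{update\_since}, and with the
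third it is \textit{update\_trigger}.

\paragraph{Until and release.}
The node stores a queue of triples $(t,L,R)$. Round $k$ has two parts.
\begin{enumerate}
\item In each triple with $\tau_k-t\in I$, replace $R$ by $R\oplus(B_k\otimes L)$. Then,
in every triple, replace $L$ by $L\odot C_k$.
\item Append $(\tau_k,C_k,B_k)$ if $0\in I$, and $(\tau_k,C_k,e)$ otherwise.
\end{enumerate}
These are \textit{update\_until} and \textit{update\_release}. Suppose that at the end
of a step $m$ time-points have been read and $r$ rounds have been run in total. Put
$q=\min(r,m-1)$. As in Verimon, $\tau_q$ is the first time-stamp not yet consumed, or
the latest one if all have been consumed. While the oldest triple satisfies
$\tau_q-t>I$, the node removes it and emits its $R$. This is \textit{eval\_future}.

\paragraph{Progress.}
Let $\rho^\varphi_m$ be the number of outputs after $m$ steps, so $\rho^\varphi_0=0$.
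For $m>0$, let $r$ be the minimum of these numbers over the children, if any, and
$q=\min(r,m-1)$. By induction on $\varphi$ we have $\rho^\varphi_m\le m$ and
\begin{equation}\label{eq-progress}
\rho^\varphi_m=\begin{cases}
m&\text{under R1,}\\
r&\text{under R2--R7 and for $\mathsf{S}$, $\mathsf{T}$,}\\
\min(r+1,m)&\text{for $\prv$,}\\
\max(r-1,0)&\text{for $\nxt$,}\\
|\{i\le q\mid\tau_q-\tau_i>I\}|&\text{for $\mathsf{U}$, $\mathsf{R}$.}
\end{cases}
\end{equation}
This is Verimon's progress function. The first four cases restate when a node emits.
In the last case, the displayed set is an initial segment of $[0,q)\subseteq[0,r)$,
and it can only grow with $m$. It therefore consists exactly of the rounds whose
triples have been removed. In particular, the $i$th output comes from the triple
created in round $i$.

\section{A Monitoring Example}\label{sec-example}

The formula $\eta=\neg(x=x)\trigger_{[1,2]}p\dagger[x]$ from~\cite{HyM22} says that
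$p(x)$ held at all time-points between one and two time units ago. It is safe by
R10. Every $C_k$ is empty, so the node emits the join of the $B_j$ with $j\in W_i$.
In the following run we write a tuple $x\mapsto a$ as $a$.
\[
\begin{array}{c|c|c|c|c|c}
i&\tau_i&B_i&W_i&\text{output}&\dfv_i\eta\\\hline
0&0&\{a,b\}&\emptyset&\one&\emptyset\\
1&1&\{a\}&\{0\}&\{a,b\}&\{x\}\\
2&2&\{b\}&\{0,1\}&\{a\}&\{x\}\\
3&5&\{a\}&\emptyset&\one&\emptyset
\end{array}
\]
Now consider $(\neg\eta)\until_{[0,2]}p'\dagger[x]$, which is excluded only by condition
$(*)$. After round $1$ its oldest triple has $L=\one\cup\{a,b\}$. This is not a
$Z$-table for any $Z$, so an invariant that gives each stored table a set of columns
fails here. But $L$ is within $\{x\}$, and Lemma~\ref{lem-cyl}(c) needs nothing more to
interpret $B_2\antijoin L$.

\section{Correctness}\label{sec-correct}

We first compute what a binary temporal node emits. Fix a set $V$ of variables and
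a row of~\eqref{eq-ops}. Call a table \emph{admissible} if it is within $V$ (first two
rows) or is a $V$-table (third row).

\begin{lemma}\label{lem-sum}
Suppose that in each round $B_k$ is a $V$-table and $C_k$ is admissible. Then the
node's $i$th output, if it is emitted, is
\begin{equation}\label{eq-sum}
\bigoplus_{j\in W_i}P_{ij},\qquad\text{where}\quad
P_{ij}=(\cdots(B_j\otimes C_{k_1})\otimes\cdots)\otimes C_{k_s}
\end{equation}
and $k_1<\dots<k_s$ are the elements of $\ivl(i,j)$. The sum involves only rounds
already run, and each $P_{ij}$ is a $V$-table.
\end{lemma}

\begin{proof}
Let $T,T'$ be $V$-tables and $C,C'$ admissible tables. Then $C\odot C'$ is admissible,
and $T\oplus T'$ and $T\otimes C$ are $V$-tables, using Lemma~\ref{lem-cyl}(c). By
Lemma~\ref{lem-cyl}, $\cyl$ turns $(\oplus,\otimes,\odot)$ into $(\cup,\cap,\cap)$,
$(\cup,\setminus,\cup)$ or $(\cap,\cup,\cup)$, according to the row. Hence
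\begin{align}
(T\oplus T')\otimes C&=(T\otimes C)\oplus(T'\otimes C),\label{eq-dist}\\
T\otimes(C\odot C')&=(T\otimes C)\otimes C',\label{eq-assoc}
\end{align}
because in each line the two sides are $V$-tables with the same cylinder. On
$V$-tables $\oplus$ is union or intersection, so the order of summation is irrelevant.

\emph{Since and trigger.} After round $i$, the list has one pair for each
$t\in\{\tau_0,\dots,\tau_i\}$ with $\tau_i-t\not>I$, in order of time-stamps, and that
pair is
\[
\Big(t,\ \bigoplus_{j\le i,\ \tau_j=t}P_{ij}\Big).
\]
This follows by induction on $i$. A time-stamp that is too old stays too old.
By~\eqref{eq-dist}, part~1 of the round turns each summand $P_{i-1,j}$ into
$P_{i-1,j}\otimes C_i=P_{ij}$. Part~2 adds $P_{ii}=B_i$ under the time-stamp $\tau_i$.
Part~3 therefore emits~\eqref{eq-sum}.

\emph{Until and release.} After round $k\ge i$, the triple created in round $i$, if it
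is still stored, is
\[
\Big(\tau_i,\ \ C_i\odot\dots\odot C_k,\ \bigoplus_{j\in W_i,\ j\le k}P_{ij}\Big).
\]
This holds for $k=i$ because $i\in W_i$ iff $0\in I$. Round $k>i$ preserves it because
$B_k\otimes(C_i\odot\dots\odot C_{k-1})=P_{ik}$ by~\eqref{eq-assoc}. When the triple is
removed we have $\tau_q-\tau_i>I$, so every $j\in W_i$ satisfies $j<q\le r$. Rounds
$0,\dots,r-1$ have been run, so the sum is complete.
\end{proof}

\begin{theorem}[Huerta y Munive~\cite{HyM22}]\label{thm-main}
Let $\varphi$ be safe. On every trace, the step that reads time-point $m$ emits
exactly the tables
\[
\sats{\varphi}_i^{\dfv_i\varphi},\qquad\rho^\varphi_m\le i<\rho^\varphi_{m+1},
\]
in this order, where $\rho$ is given by~\eqref{eq-progress}. These tables are finite if
all $\Gamma_k$ are finite. If all intervals of $\mathsf{U}$ and $\mathsf{R}$ in $\varphi$
are bounded, the table for every time-point is eventually emitted.
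\end{theorem}

\begin{proof}
The outputs were counted in~\eqref{eq-progress}. We show by induction on $\varphi$ that
\begin{center}
\emph{the $i$th output is a $(\dfv_i\varphi)$-table with cylinder $\sats{\varphi}_i$.}
\end{center}
By Lemma~\ref{lem-cyl}(b), it then equals $\sats{\varphi}_i^{\dfv_i\varphi}$.

\emph{Atoms, joins, quantifiers, previous and next.} Under R1 the claim holds by
construction, as $\dfv_i\varphi=\fv\varphi$. Under R3 and R7 it follows from
Lemma~\ref{lem-cyl}(a). Under R4, let $E$ be the table of all tuples with domain
$\fv\beta=\dfv_i\beta$ that satisfy $\beta$, so $\cyl E=\sats{\beta}_i$. By
Lemma~\ref{lem-safe}(ii), the side condition holds for $Z=\dfv_i\alpha$. So the copying
or filtering computes $A_i\join E$, and we conclude as for R3. Under R8 the output
follows the semantics literally, and $\emptyset$ is a $Z$-table for every $Z$.

\emph{Negations.} Lemma~\ref{lem-safe}(ii) gives $\dfv_i\alpha=\emptyset$ under R2 and
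$\dfv_i\beta'\subseteq\dfv_i\alpha$ under R5. In both cases
$\dfv_i\varphi=\dfv_i\alpha$, and Lemma~\ref{lem-cyl}(c) applies.

\emph{Disjunctions.} Both branches of R6 have cylinder $\cyl A_i\cup\cyl B_i$. By
induction, the table of a disjunct $\gamma$ is $\one$ iff $\dfv_i\gamma=\emptyset$ and
$\sats{\gamma}_i\neq\emptyset$. So in the first branch $\dfv_i\varphi=\emptyset$, as
required. In the second, $\dfv_i\varphi=\dfv_i\alpha\cup\dfv_i\beta$, and a disjunct
without dynamic free variables has the empty table. By~\eqref{eq-or}, $A_i$ and $B_i$
are then both $(\dfv_i\varphi)$-tables, and so is their union.

\emph{Binary temporal operators.} Put $V=\fv\beta$. By induction and
Lemma~\ref{lem-safe}, each $B_k$ is a $V$-table, and the left child's outputs are
within $V$. Under R10 they are $V$-tables. Together with Lemma~\ref{lem-cyl}(c), this
makes each $C_k$ admissible, so the output is~\eqref{eq-sum}. It is a $V$-table unless
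it is an empty join, in which case it is $\one$. By Lemma~\ref{lem-safe}(iii), it is thus
a $(\dfv_i\varphi)$-table.

Now apply $\cyl$ to~\eqref{eq-sum}. For $\mathsf{S}$ and $\mathsf{U}$ we
obtain~\eqref{eq-su}, since removing $\sats{\alpha'}_k$ is the same as intersecting with
$\sats{\neg\alpha'}_k$. For $\mathsf{T}$ and $\mathsf{R}$ with $0\notin I$ we
obtain~\eqref{eq-tr}. With $0\in I$ we obtain~\eqref{eq-tr} with
$\sats{\beta}_k\cap\sats{\alpha}_k$ in place of $\sats{\alpha}_k$. This is a subset of
$\sats{\varphi}_i$, and we check that it contains every $v\in\sats{\varphi}_i$. That is
clear if $v$ satisfies $\beta$ throughout $W_i$. Otherwise let $j_0\in W_i$ be the failure
of $\beta$ nearest to $i$. Then $v$ satisfies $\alpha$ at some $k\in\ivl(i,j_0)$. Since $I$
is an interval containing $0$, we have $k\in W_i$. Since $k$ is nearer to $i$ than $j_0$
is, $v$ also satisfies $\beta$ at $k$. This $k$ lies in $\ivl(i,j)$ for every failure
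$j\in W_i$, which completes the induction.

If all $\Gamma_k$ are finite, so are the tables of R1, and every operation that the
monitor executes preserves finiteness. Finally, suppose that the intervals of
$\mathsf{U}$ and $\mathsf{R}$ are bounded. As the time-stamps are unbounded, induction
on~\eqref{eq-progress} gives $\rho^\varphi_m\to\infty$ for $m\to\infty$.
\end{proof}

In~\cite{HyM22} the conclusion is written with the predicate \textit{qtable}. It
prescribes the columns of the output and compares it with the intended table on a
set $U$ of tuples, which is instantiated to the set of all tuples. The equality in
Theorem~\ref{thm-main} gives this for every $U$. The initialisation and preservation
of \textit{wf-mformula} are the means by which~\cite{HyM22} reaches that conclusion,
and they are what our argument replaces.

Two further facts come with the proof. By Lemma~\ref{lem-cyl}(b), whether $v$
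satisfies a safe formula $\varphi$ at an emitted time-point $i$ depends only on
$v|_{\dfv_i\varphi}$. We did not need such a coincidence lemma as an ingredient.
Moreover, none of the proofs used $(*)$. Theorem~\ref{thm-main} therefore also holds,
for the algorithm of \S\ref{sec-impl}, on the larger fragment obtained by deleting $(*)$
from Table~\ref{tab-safe}. The conclusion of~\cite{HyM22} suggests reimplementing until
to remove this condition. That is unnecessary as long as the antijoin obeys its
definition in \S\ref{sec-mfotl} on tables with mixed columns.

\section{Conclusion}

The correctness of the monitor on the relaxed safe fragment reduces to the
elementary properties of cylinders, one induction over the safety rules, and the
identities~\eqref{eq-dist} and~\eqref{eq-assoc}. The first identity accounts for the
past operators and the second for the future ones. The stored states of trigger and
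release need no argument of their own, and the unit table that these operators
produce on an empty window is just an empty join.

\paragraph{Future work.}
Our proof concerns the algorithm as written in \S\ref{sec-impl} and, unlike the
original, has not been checked by a proof assistant. A formalisation against the
existing Isabelle definitions is the natural next step. It would also be useful to
know whether the optimised data structures of later Verimon
versions~\cite{BDHKRST20} admit a similar closed form.

\appendix
\section{Appendix: The Earlier Fragment}\label{sec-appendix}

The earlier notions of safety are combined in~\cite[Appendix~A]{HyM22} into a predicate
\textit{safe\_formula}. The formulas that satisfy it form the least class $\mathcal{F}$
containing
\begin{itemize}
\item the formulas of R1;
\item $\exists\,\alpha$, $\prv_I\,\alpha$ and $\nxt_I\,\alpha$ for $\alpha\in\mathcal{F}$, and
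also $\neg\alpha$ if $\fv\alpha=\emptyset$;
\item $\alpha\lor\beta$ for $\alpha,\beta\in\mathcal{F}$ with $\fv\alpha=\fv\beta$;
\item $\alpha\op_I\beta$ with $\mathsf{O}\in\{\mathsf{S},\mathsf{U}\}$ or $0\in I$, where
$\beta\in\mathcal{F}$, $\fv\alpha\subseteq\fv\beta$, and $\alpha$ is a member of
$\mathcal{F}$ or the negation of one;
\item $\alpha\land\beta$ for $\alpha\in\mathcal{F}$, provided that (a) $\beta\in\mathcal{F}$;
or (b) $\beta$ is $x=y$ with $x\in\fv\alpha\Leftrightarrow y\notin\fv\alpha$; or
(c) $\fv\beta\subseteq\fv\alpha$ and $\beta$ is an equality, a negated equality, the
negation of a member of $\mathcal{F}$, or a trigger or release with $0\notin I$ whose
operands are in $\mathcal{F}$ and have the same free variables.
\end{itemize}

\begin{proposition}[\cite{HyM22}]
Every formula in $\mathcal{F}$ is safe, and some safe formula is not in $\mathcal{F}$.
\end{proposition}

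\begin{proof}
We show by induction that $\ssfv\varphi=\{\fv\varphi\}$ for $\varphi\in\mathcal{F}$. For the
first four items, substitute the induction hypothesis into R1, R2 and R6--R9. For
conjunctions, use R3 in case (a) and R4 in case (b). In case (c) one of R3--R5 applies,
since the trigger or release is safe by R10. By Lemma~\ref{lem-safe}(i), each of these
rules adds only subsets of $\fv\beta$ to $\fv\alpha$, so the value is
$\{\fv\alpha\}=\{\fv\varphi\}$. Finally, the formula $\eta$ of \S\ref{sec-example} is safe,
but no item produces a formula whose outermost operator is a trigger with $0\notin I$.
\end{proof}

\end{document}
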